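# The query cost of adding two Cayley encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cayley encoding, proposed by Del Corso as a quantum access model, pays off when it can be built from the structure of the matrix. We determine how far this gain extends to a sum $H=A+B$ of two Hermitian matrices, not assumed to commute, whose encodings are available separately at every centre and width.

The task is to block encode, with error $\varepsilon$, a function of $H$ that the Cayley encoding of $H$ reaches at degree $d$. Shift and scale the terms so that the centre is $0$ and the width is $1$. Let $K$ bound $\|(A-B)(H+iI)^{-1}\|$, and let $\kappa$ bound the smaller of $\|A\|$ and $\|B\|$. For $20\le K\le\kappa\le\infty$ and $\varepsilon\le1/36$, the worst-case number of queries is of order
$$\min\Bigl\{\frac{dK}{\sqrt\varepsilon},\ dK+\sqrt{dK\kappa}\Bigr\},$$
up to a constant factor when the first term is the smaller and up to a factor $\log(1/\varepsilon)$ otherwise. For positive semidefinite terms and $K^2\le\kappa$ the same holds with $\sqrt{d\kappa}$ in place of $\sqrt{dK\kappa}$.

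The first term involves no norm and is attained by an explicit sequence of widths. The lower bounds hold even if a query may apply an arbitrary function of $A$ or of $B$. For two-dimensional Sturm–Liouville operators with Lipschitz coefficients, at fixed centre and width, $K$ is bounded independently of the mesh. All costs are query counts.

## 1 Introduction

A quantum algorithm for $f(H)b$, with $H$ Hermitian, sees the matrix only through a unitary that encodes it. Del Corso [1] takes this unitary to be
$$\mathcal C_{\sigma,\gamma}(H)=(H-\sigma I-i\gamma I)(H-\sigma I+i\gamma I)^{-1},$$
and shows that signal processing of degree $d$ reaches the bounded rational functions with poles of order at most $d$ at $\sigma\pm i\gamma$. If the encoding is built from a block encoding with normalization $\alpha\ge|\sigma|+\gamma$, the total cost is $\widetilde O(d\alpha/\gamma)$ and the saving in degree is lost [1, Theorem 6.2 and Corollary 6.4]. The saving survives for a family of tridiagonal matrices. Its extension to other matrices, among them indefinite differential operators, is left open there.

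The usual way to enlarge a structured class is to take sums. An elliptic operator on a square is a sum of two families of tridiagonal matrices, and a Schrödinger operator is a sum of two matrices with known eigenvectors. Block encodings are added by linear combinations of unitaries, and exponentials by product formulas. For Cayley encodings two questions arise.

- *Norms.* The encoding of one matrix requires no bound on its norm. Can two encodings be added at a cost that is also free of norms?
- *Accuracy.* For one matrix and a smooth or gapped target, the degree grows slowly with $1/\varepsilon$. Is this still true when only the terms are encoded?

We show that the first answer is yes under a relative bound on the terms. The second is no, until $\varepsilon$ is so small that the norms enter again.

### 1.1 Contributions

We normalize to $\sigma=0$, $\gamma=1$, and use the parameters $K$ and $\kappa$ of the abstract.

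Any circuit with $m$ calls to the encoding of $H$ can be simulated with $2n(2m-1)$ queries to the encodings of the terms, with error at most $2K^2\sin^2(\pi/2n)$ (Theorem 3.3). The error does not grow with $m$, and the norms may be arbitrarily large. The construction runs through $n$ widths proportional to $\sin((2k-1)\pi/2n)$. It gives the count $O(dK/\sqrt\varepsilon)$, with no logarithmic factor.

If one of the two terms has norm at most $\kappa$, then $O\bigl((dK+\sqrt{dK\kappa})\log(1/\varepsilon)\bigr)$ queries of a single width suffice (Theorem 4.2). For bounded $K$ the product $d\kappa$ is thus replaced by $d+\sqrt{d\kappa}$, with no definiteness assumption.

In the parameter range of the abstract, the better of the two constructions is optimal, up to the logarithm in the second (Theorem 5.2). The lower bound applies to every function bounded by one that changes by $1/2$ between two points of the window $[-1,1]$, even when the spectrum has a gap between them (Theorem 5.1). In particular, without a bound on the norms, a gapped spectral projector of a sum costs $\Omega(\varepsilon^{-1/2})$ queries. Since the bound allows arbitrary functions of each term, no other encoding of this kind can be added with asymptotically fewer queries in that regime.

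### 1.2 Relation to prior work

Classically, products of the Cayley transforms of two terms form the alternating direction iteration of Peaceman and Rachford [4]. Our bound $K$ is a quantitative form of the condition that an operator sum be self-adjoint on the intersection of the domains. Under that condition the Trotter–Kato formula for two nonnegative operators converges in norm at the rate $1/n$ [5].

Tong, An, Wiebe and Lin [6] treat $A+B$ with a fast inverse of $A$ and a block encoding of $B$. They remove the dependence on $\|A\|$ and keep a linear dependence on the normalization of $B$. A square-root dependence on the norm is known for sums of positive semidefinite terms [7, 8]. It corresponds to the endpoint $K^2=\kappa$ of our semidefinite bound.

Section 3 uses the transducers of Belovs, Jeffery and Yolcu [9]: unitaries that perform a task while returning an auxiliary vector, the catalyst, unchanged. Sharing a catalyst among several copies of the input is also their device. Chen, Gao, Wang and Zhou [10] and Low [11] build Cayley transducers from block encodings.

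The closest work is that of Berry, Rawat, Simon and Low [12, Section 2], who obtain a transducer for the Cayley transform of a compression $J^*XJ$ from the Cayley transform of $X$. A sum is such a compression, and our identity (2) is a form of their construction. Their bounds for sparse Hamiltonians have a term set by a uniform second moment and a term set by the square root of the largest entry, much as in Theorem 4.2. For two terms, however, the second moment $\|J^*X^2J\|=2\|A^2+B^2\|$ is as large as the squared norms. We need only a bound relative to $H$.

Applied to (2) at $\rho=1$, the general conversion of a transducer into a circuit gives one encoding of $H$ with $O(K^2/\varepsilon^2)$ queries [9], or with $O(K^2/\varepsilon)$ queries by [11, Proposition 3.4]. Our count is the square root of the latter.

The small rotations in Lemma 3.1 are in the spirit of interaction-free measurement [13]. The lower bound combines the polynomial method [14] with Löwner's formula for a rank-one modification of a diagonal matrix [15].

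## 2 Preliminary results and notation

Throughout, $A$ and $B$ are Hermitian of the same order, $H=A+B$ and $D=A-B$. Write $\sigma=\sigma_A+\sigma_B$ in any way, and replace $A,B$ by $(A-\sigma_AI)/\gamma$ and $(B-\sigma_BI)/\gamma$. Cayley encodings of the new terms are Cayley encodings of the old ones with other parameters. We therefore take $\sigma=0$ and $\gamma=1$ until Section 6, and all hypotheses refer to the normalized terms. We set
$$U_\rho(X)=(\rho I-iX)(\rho I+iX)^{-1}=-\mathcal C_{0,\rho}(X)^*,\qquad R=(I+iH)^{-1},\qquad V=U_1(H)=2R-I .$$
Since $R^*=RV^*$, we have $\|RD\|=\|DR\|=\|D(H+iI)^{-1}\|$.

We denote by $\mathcal R_d$ the functions $p(\lambda)/(1+\lambda^2)^d$ with $\deg p\le2d$. A circuit is an $(\eta,\varepsilon)$-block-encoding of $F$ if $\eta$ times its block with all ancillas in $|0\rangle$ is within $\varepsilon$ of $F$ in the spectral norm.

**Definition 2.1.** For $K\ge1$ and $1\le\kappa\le\infty$, we call $(A,B)$ a *$(K,\kappa)$-pair* if
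$$\|DR\|\le K,\qquad \min\{\|A\|,\|B\|\}\le\kappa .$$
The pair is *semidefinite* if $A,B\succeq0$. A *query* applies $\mathcal C_{s,\rho}(A)^e$ or $\mathcal C_{s,\rho}(B)^e$, where $e\in\{0,1,-1\}$ is read from a control register. The term and the parameters $s,\rho$ of each query are fixed in advance. All other gates are independent of $A$ and $B$.

If $\|B\|\le\kappa$, then $D=H-2B$ shows that $K=1+2\kappa$ is always valid. For a semidefinite pair $B^2\preceq\kappa H$, and $K=1+2\sqrt\kappa$ is valid. The ranges $K\le\kappa$ and $K^2\le\kappa$ used below are thus the natural ones, up to constants.

### 2.1 Signal processing

We use three known facts.

- **(F1)** If $r\in\mathcal R_d$ and $|r|\le1$ on $\mathbb R$, then $r(H)$ is exactly a block of a circuit with $2d$ controlled calls to $V^{\pm1}$ [1, Corollary 3.3], [2].
- **(F2)** If $\mathcal M$ has an $(a,0)$-block-encoding and $\|\mathcal M^{-1}\|\le\Lambda$, then for $0<\delta\le1/2$ the matrix $\mathcal M^{-1}/(2\Lambda)$ has a $(1,\delta)$-block-encoding using the given one and its inverse $O(a\Lambda\log(1/\delta))$ times [3, Theorem 41 and Corollary 67].
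- **(F3)** If $\mathcal U$ is unitary and $\ell$ is odd, then $\ell$ uses of a $(1,\delta)$-block-encoding of $\sin(\pi/2\ell)\,\mathcal U$ and of its inverse give a $(1,2\ell\delta)$-block-encoding of $\mathcal U$ [3, Theorem 28].

By (F1) it suffices to simulate circuits with $m=2d$ controlled calls to $V^{\pm1}$. Controls and inverses can be absorbed in the matrices. Let $\Sigma$ be the diagonal operator on the workspace whose entries are the exponents $0,1,-1$. A controlled call is $U_1(\Sigma\otimes H)$, and a query to $\Sigma\otimes A$ or $\Sigma\otimes B$ with centre $0$ costs one query to $A$ or $B$. Passing to this pair does not increase $\|DR\|$, nor the norm of
$$\Xi=iH+DRD,$$
since the latter becomes a direct sum of copies of $0$, $\Xi$ and $\Xi^*$. Our constructions depend only on these two norms. After applying any initial gate separately, we may therefore assume that the circuit to be simulated is
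$$\mathcal U=Y_mV\,Y_{m-1}V\cdots Y_1V, \tag{1}$$
with known unitaries $Y_k$ on the space $\mathcal H$ on which $H$ acts.

## 3 Adding two encodings without a bound on the norms

A Hadamard gate on one ancilla turns $2A\oplus2B$ into
$$\mathbf A=\begin{pmatrix}H&D\\ D&H\end{pmatrix}.$$
Hence $W_\rho=U_\rho(\mathbf A)$, controlled or not, costs two queries of width $\rho/2$. Applying $W_\rho(\rho I+i\mathbf A)=\rho I-i\mathbf A$ to the vector $(u,0)$ gives
$$\begin{pmatrix}I&0\\0&-I\end{pmatrix}W_\rho\begin{pmatrix}(\rho I+iH)u\\ iDu\end{pmatrix}=\begin{pmatrix}(\rho I-iH)u\\ iDu\end{pmatrix}. \tag{2}$$
For $\rho=1$ and $u=Rb$, this maps $b$ to $Vb$ in the presence of the catalyst $iDRb$. We cannot prepare the catalyst, so we first make it small and then omit it.

### 3.1 A schedule of widths

**Lemma 3.1.** *Let $n\ge1$, $\beta=\pi/(2n)$, $\Gamma=i\sin\beta\,DR$, and*
$$\rho_k=\frac{\sin((2k-1)\beta)}{\sin\beta},\qquad k=1,\dots,n .$$
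*There is a circuit $S$ on $\mathbb C^3\otimes\mathcal H$, with one controlled application of each $W_{\rho_k}$, such that for every $b$*
$$S\,(e_1\otimes b+e_3\otimes\Gamma b)=e_1\otimes Vb+e_3\otimes\Gamma b .$$

*Proof.* Let $e(\theta)=\cos\theta\,e_1+\sin\theta\,e_2$. Let $G_\phi$ be the rotation that maps $e(\theta)$ to $e(\theta+\phi)$ and fixes $e_3$. Let $\widehat W_k$ act as the unitary in (2), with $\rho=\rho_k$, on the second and third components, and as the identity on the first. Define
$$S=G_{\beta-\pi}\,\widehat W_n\,G_{2\beta}\,\widehat W_{n-1}\cdots G_{2\beta}\,\widehat W_1\,G_\beta .$$
Put $u=Rb$ and
$$\Psi(\theta,\theta')=e(\theta)\otimes u+e(\theta')\otimes iHu+e_3\otimes\Gamma b .$$
The input is $\Psi(0,0)$, and $G_\phi$ adds $\phi$ to both arguments.

Suppose that the state before $\widehat W_k$ is $\Psi((2k-1)\beta,\beta)$, as is the case for $k=1$. Its second and third components are $\sin\beta$ times $(\rho_kI+iH)u$ and $iDu$. By (2), $\widehat W_k$ changes the sign of the term $iHu$ in the second component and nothing else. The result is $\Psi((2k-1)\beta,-\beta)$, which $G_{2\beta}$ maps to $\Psi((2k+1)\beta,\beta)$.

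After $\widehat W_n$ the state is therefore $\Psi(\pi-\beta,-\beta)$. The last rotation gives $\Psi(0,-\pi)=e_1\otimes(I-iH)u+e_3\otimes\Gamma b$, and $(I-iH)u=Vb$. ∎

The catalyst has shrunk by a factor of order $1/n$. Sharing it among $n$ copies of the input, at the same cost, would give only $1/\sqrt n$.

### 3.2 Omitting the catalyst

The error in the encoded block is quadratic in the catalyst.

**Lemma 3.2.** *Let $\mathcal S$ and $\mathcal U$ be unitary and let $\mathcal J$ be an isometry. Suppose that $\mathcal J^*\mathcal G=0$ and $\mathcal S(\mathcal J+\mathcal G)=\mathcal J\mathcal U+\mathcal G$. Then $\|\mathcal J^*\mathcal S\mathcal J-\mathcal U\|\le2\|\mathcal G\|^2$.*

*Proof.* The matrix $X=\mathcal J\mathcal U-\mathcal S\mathcal J=(\mathcal S-I)\mathcal G$ has norm at most $2\|\mathcal G\|$. Using $\mathcal J^*\mathcal G=0$ twice,
$$\mathcal U-\mathcal J^*\mathcal S\mathcal J=\mathcal J^*\mathcal S\mathcal G=(\mathcal J^*\mathcal S-\mathcal U\mathcal J^*)\mathcal G=\mathcal UX^*\mathcal S\mathcal G .\qquad∎$$

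Replacing each call in (1) by $S$ would multiply the error by $m$. We avoid this by running $m$ staggered copies of the circuit in superposition.

**Theorem 3.3.** *Let $\|DR\|\le K$, and let $\mathcal U$ be a circuit with $m$ controlled calls to $V^{\pm1}$. For every $n\ge1$ there is a $\bigl(1,\,2K^2\sin^2(\pi/2n)\bigr)$-block-encoding of $\mathcal U$ with $2n(2m-1)$ queries and $\log_2m+O(1)$ further ancillas. In particular, $n=\lceil\pi K/\sqrt{2\varepsilon}\,\rceil$ gives error at most $\varepsilon$.*

*Proof.* Take $\mathcal U$ in the form (1), and put $\psi_0=b$ and $\psi_k=Y_kV\psi_{k-1}$. View $\mathbb C^{3m}\otimes\mathcal H$ as the direct sum of $m$ signal lines $\mathbb C^2\otimes\mathcal H$ and $m$ catalyst lines $\mathcal H$.

For $1\le j,k\le m$, cell $(j,k)$ applies $S$ to the sum of signal line $j$ and catalyst line $k$, and then applies $Y_k$ to signal line $j$. Let $\mathcal S$ execute the cells in order of increasing $j+k$. Cells with the same value of $j+k$ act on disjoint summands. After a permutation of the labels, their copies of $S$ form one controlled $S$, which costs $2n$ queries. There are $2m-1$ values of $j+k$.

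Let $\mathcal Jb$ have $e_1\otimes b/\sqrt m$ on every signal line. Let $\mathcal Gb$ have $\Gamma\psi_{k-1}/\sqrt m$ on catalyst line $k$, for every $k$. On input $\mathcal Jb+\mathcal Gb$, Lemma 3.1 and induction on $j+k$ show that cell $(j,k)$ receives the signal $e_1\otimes\psi_{k-1}/\sqrt m$, returns $e_1\otimes\psi_k/\sqrt m$, and restores its catalyst. Hence $\mathcal S(\mathcal J+\mathcal G)=\mathcal J\mathcal U+\mathcal G$. Moreover
$$\|\mathcal Gb\|^2=\frac1m\sum_{k=1}^m\|\Gamma\psi_{k-1}\|^2\le K^2\sin^2\beta\,\|b\|^2 .$$
Since $\mathcal J$ only prepares a fixed state of the label register, Lemma 3.2 gives the claim. ∎

**Remark 3.4.** Only the first block column of $\mathbf A$ was used. For $H=A_1+\dots+A_p$, write $\bigoplus_jpA_j$ in a basis of $\mathbb C^p$ whose first vector is uniform. The first block column is then $H$ followed by a matrix $\Phi$ with $\|\Phi u\|^2=\sum_{j<l}\|(A_j-A_l)u\|^2$. Theorem 3.3 holds with $\|\Phi R\|\le K$, with $pn(2m-1)$ queries and $\log_2(pm)+O(1)$ further ancillas.

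## 4 High accuracy when one term is bounded

The norms enter only through $\Xi=iH+DRD$, in which the contribution of the larger term cancels.

**Lemma 4.1.** *For a $(K,\kappa)$-pair, $\|\Xi\|\le9K\kappa$. If the pair is semidefinite, $\|\Xi\|\le9\kappa$.*

*Proof.* By symmetry assume $\|B\|\le\kappa$. From $D=H-2B$ and $iH+HRH=iHR$ we get
$$\Xi=iHR-2BRH-2HRB+4BRB,$$
so $\|\Xi\|\le1+4\kappa+4\|BRB\|$. In general $\|BR\|\le(1+K)/2\le K$, whence $\|BRB\|\le K\kappa$.

For a semidefinite pair, $B\preceq H\preceq|R|^{-1}$. Thus $\||R|^{1/2}B^{1/2}\|\le1$, so $\|B^{1/2}RB^{1/2}\|\le1$ and $\|BRB\|\le\kappa$. ∎

**Theorem 4.2.** *Let $\kappa<\infty$ and $0<\varepsilon\le1/2$. Put $\mu=K\kappa$ for general $(K,\kappa)$-pairs and $\mu=\kappa$ for semidefinite ones. Every circuit $\mathcal U$ with $m$ controlled calls to $V^{\pm1}$ has a $(1,\varepsilon)$-block-encoding with*
$$O\bigl((mK+\sqrt{m\mu})\log(1/\varepsilon)\bigr)$$
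*queries, all of the same width.*

*Proof.* We write the whole circuit (1) as one linear system, scaled so that $\mathcal U$ appears in the inverse with a weight comparable to the norm of the inverse.

*(i) One call.* Let $\rho=K+\sqrt{\mu/m}$, $J=\binom I0$, and $T=\frac12(I+W_\rho)=(I+i\mathbf A/\rho)^{-1}$. Since $I-T=i\mathbf AT/\rho$,
$$E:=JJ^*\bigl(I-T+T/\rho\bigr)+(I-JJ^*)T=\begin{pmatrix}(I+iH)/\rho&iD/\rho\\0&I\end{pmatrix}T .$$
Inverting the triangular factor, and then multiplying by $I+i\mathbf A/\rho$, gives
$$TE^{-1}=\begin{pmatrix}\rho R&-iRD\\0&I\end{pmatrix},\qquad E^{-1}=\begin{pmatrix}(\rho I+iH)R&-i(1-1/\rho)RD\\ iDR&I+\Xi/\rho\end{pmatrix}.$$
We have $1\le K\le\rho$, and $\|\Xi\|/\rho\le9m\rho$ by Lemma 4.1. Hence
$$\|E^{-1}\|\le13m\rho,\qquad\|E^{-1}J\|\le2\rho,\qquad\|J^*TE^{-1}\|\le2\rho,\qquad J^*TE^{-1}J=\rho R . \tag{3}$$

*(ii) The system.* Let $\tau=(m\rho)^{-1/2}$. Let $\mathcal M$ be the matrix of the following block triangular system, in the unknowns $\psi_0,\dots,\psi_m,\zeta\in\mathcal H$ and $y_1,\dots,y_m\in\mathcal H\oplus\mathcal H$:
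$$\begin{aligned}\tau\psi_0&=g_0,\\ Ey_k-\rho^{-1/2}J\psi_{k-1}&=h_k &&(1\le k\le m),\\ \psi_k-Y_k\bigl(2\rho^{-1/2}J^*Ty_k-\psi_{k-1}\bigr)&=g_k &&(1\le k\le m),\\ \tau\zeta-\psi_m&=g_{m+1}.\end{aligned}$$
We can write $\mathcal M=F_0+F_1\widetilde W$, where $\widetilde W$ applies $W_\rho$ to all the $y_k$ and the identity elsewhere. The matrices $F_0,F_1$ are independent of $A$ and $B$. Each of their block rows and columns has at most three nonzero blocks, all of norm $O(1)$. A linear combination of their unitary dilations therefore gives an $(O(1),0)$-block-encoding of $\mathcal M$ with two queries.

*(iii) The inverse.* Eliminating $y_k$ by means of (3) and $V=2R-I$, we obtain
$$\psi_k=Y_kV\psi_{k-1}+g_k+2\rho^{-1/2}Y_kJ^*TE^{-1}h_k . \tag{4}$$
For a right-hand side of norm one, the Cauchy–Schwarz inequality gives
$$\|\psi_k\|\le\sqrt{m\rho}+\sqrt m+4\sqrt{m\rho}\le6\sqrt{m\rho}.$$
So the vector of all the $\psi_k$ has norm at most $9m\rho$, and $\|\zeta\|\le7m\rho$. Since $y_k=E^{-1}h_k+\rho^{-1/2}E^{-1}J\psi_{k-1}$, the vector of all the $y_k$ has norm at most $13m\rho+12m\rho$. Thus $\|\mathcal M^{-1}\|\le41m\rho$.

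If only $g_0$ is nonzero, (4) gives $\zeta=m\rho\,\mathcal Ug_0$. So $m\rho\,\mathcal U$ is a block of $\mathcal M^{-1}$. Apply (F2) with $\Lambda=m\rho/(2\sin(\pi/262))\ge41m\rho$ and $\delta=\varepsilon/262$. This encodes $\sin(\pi/262)\,\mathcal U$ with $O(m\rho\log(1/\varepsilon))$ queries, and (F3) with $\ell=131$ concludes the proof. ∎

## 5 Lower bounds

We prove the lower bounds in a stronger model. A *spectral query* applies $\sum_\lambda G(\lambda)\otimes\Pi_X(\lambda)$. Here $X$ is $A$ or $B$, $\Pi_X(\lambda)$ is its spectral projector for the eigenvalue $\lambda$, and $G$ is any function from $\mathbb R$ to the unitaries on the other registers. This includes Cayley encodings and exponentials with parameters in superposition, and writing an eigenvalue into a register. As in [1], the effective cost is the number of queries times the subnormalization.

We use Bernstein's inequality: a trigonometric polynomial of degree $n$ bounded by one has derivative bounded by $n$.

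**Theorem 5.1.** *Let $f:\mathbb R\to\mathbb C$ satisfy $|f|\le1$ and $|f(\lambda_2)-f(\lambda_1)|\ge1/2$, where $-1\le\lambda_1<\lambda_2\le1$, and put $\Delta=\lambda_2-\lambda_1$. Let $K\ge20$, $0<\varepsilon\le1/36$ and $\eta\ge1$. Suppose that a circuit with $q$ spectral queries is an $(\eta,\varepsilon)$-block-encoding of $f(H)$ in one of the following settings:*

*(a) for all $(K,\kappa)$-pairs of order three, where $K\le\kappa\le\infty$; put $\mu=K\kappa$;*

*(b) for all semidefinite $(K,\kappa)$-pairs of order three, where $K^2\le\kappa\le\infty$ and $\lambda_1\ge1/2$; put $\mu=\kappa$.*

*Then, for an absolute constant $c>0$,*
$$q\eta\ \ge\ c\,\min\Bigl\{\frac K{\Delta\sqrt\varepsilon},\ \frac K\Delta+\sqrt{\frac\mu\Delta}\Bigr\}.$$

The proof needs correctness only on real pairs with both norms at most $\kappa$, for which $H$ has no eigenvalue in $[-1,1]$ other than $\lambda_1$ and $\lambda_2$. Its main part hides two signs in a rank-one matrix $A$. Each sign barely affects a query, while their product determines an entry of $f(H)$.

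*Proof.* *(i) The term $K/\Delta$.* In cases (a) and (b) respectively, with $\bar\lambda=(\lambda_1+\lambda_2)/2$, let
$$A(\phi)=\frac12\begin{pmatrix}\bar\lambda+K\sin\phi&K\cos\phi\\K\cos\phi&\bar\lambda-K\sin\phi\end{pmatrix},\qquad A(\phi)=\frac{K^2}2\begin{pmatrix}\sin^2\phi&\sin\phi\cos\phi\\ \sin\phi\cos\phi&\cos^2\phi\end{pmatrix}.$$
Let $B(\phi)$ be $A(\phi)$ with the off-diagonal signs changed, and border both matrices with a diagonal entry $1$. Then $H$ is diagonal.

The eigenvalues of the two terms do not depend on $\phi$. Their spectral projectors are trigonometric polynomials of degree one in (a) and two in (b). The $(1,1)$ entry of the block of the circuit is thus a trigonometric polynomial of degree at most $q$ or $2q$, bounded by one for all real $\phi$.

We have $H_{11}=\lambda_j$ when $\sin\phi=(-1)^j\Delta/(2K)$ in (a), and when $\sin\phi=\sqrt{\lambda_j}/K$ in (b). At these angles $\|D\|\le K$ and both norms are at most $\kappa$. The two angles differ by at most $2\Delta/K$ in (a) and $\Delta/K$ in (b). Bernstein's inequality gives $2q\eta\Delta/K\ge\frac12-2\varepsilon$ in both cases, so
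$$q\eta\ge\frac K{5\Delta}. \tag{5}$$

*(ii) A diagonal plus rank-one family.* Put $t=18\varepsilon\Delta$, so that $t\le\Delta/2\le1$. Let $L\ge100$ and $100\le M\le2L$, with $M=2L$ in case (b). Let $B=\operatorname{diag}(b_1,b_2,b_3)$, where
$$(b_1,b_2,b_3)=\begin{cases}(\lambda_1+t,\ \lambda_2+t,\ -L)&\text{in (a)},\\(\lambda_1-t,\ \lambda_2-t,\ L)&\text{in (b)}.\end{cases}$$
Put $\lambda_3=M$ and $\chi(w)=\prod_{k=1}^3(w-\lambda_k)$. The $b_j$ strictly interlace the $\lambda_k$, the largest of the six numbers being $\lambda_3$. So there are $z_j>0$ with
$$z_j^2=-\chi(b_j)\Big/\prod_{k\ne j}(b_j-b_k).$$
Let $A=zz^T$. The monic cubics $\det(wI-H)$ and $\chi(w)$ agree at $b_1,b_2,b_3$, so the eigenvalues of $H$ are $\lambda_1,\lambda_2,M$. In case (b) the pair is semidefinite.

For $j=1,2$ we have $|b_j|\le2$ and $z_j^2=t\,(1\pm t/\Delta)(M-b_j)/|b_3-b_j|$. Also $\|z\|^2=\operatorname{tr}H-\operatorname{tr}B$. Hence
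$$\frac{tM}{3L}\le z_j^2\le\frac{2tM}L\quad(j=1,2),\qquad L\le\|z\|^2\le3L . \tag{6}$$
In particular both terms have norm at most $3L$.

A unit eigenvector $x$ of $H$ for $\lambda_k$ is parallel to $(\lambda_kI-B)^{-1}z$. For $k=1,2$, comparing its third and $k$-th entries gives
$$x_3^2\le\frac{z_3^2}{(L-1)^2}\cdot\frac{t^2}{z_k^2}\le\frac{10t}M .$$
Therefore $\|R^*e_3\|^2\le20t/M+M^{-2}$. Since $\|BR\|\le2+L\|R^*e_3\|$,
$$\|DR\|\le1+2\|BR\|\le5+\frac{2L}M+9L\sqrt{\frac tM}. \tag{7}$$

*(iii) The entry $f(H)_{12}$.* By Cramer's rule the $(1,2)$ entry of $(wI-H)^{-1}$ is $z_1z_2(w-b_3)/\chi(w)$. The spectral projector of $H$ for $\lambda_k$ therefore has $(1,2)$ entry $\pi_k=z_1z_2(\lambda_k-b_3)/\chi'(\lambda_k)$. Put $\xi=z_1z_2L/(\Delta M)$, so that $\xi\ge t/(3\Delta)$ by (6). Then
$$|\pi_2|\ge\frac{z_1z_2(L-1)}{\Delta(M+1)}\ge0.98\,\xi,\qquad|\pi_3|\le\frac{3Lz_1z_2}{(M-1)^2}\le0.07\,\xi .$$
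Since $\pi_1+\pi_2+\pi_3=0$,
$$|f(H)_{12}|=\bigl|(f(\lambda_2)-f(\lambda_1))\pi_2+(f(\lambda_3)-f(\lambda_1))\pi_3\bigr|\ge\frac\xi3\ge2\varepsilon . \tag{8}$$

*(iv) Four instances.* Assume that $3L\le\kappa$ and that the right side of (7) is at most $K$. For $s_1,s_2\in\{\pm1\}$, conjugate the pair by $\operatorname{diag}(s_1,s_2,1)$. This gives four $(K,\kappa)$-pairs with the same $B$, and multiplies $f(H)_{12}$ by $s_1s_2$.

Let $v(\phi_1,\phi_2)=(\sin\phi_1,\ \cos\phi_1\sin\phi_2,\ \cos\phi_1\cos\phi_2)^T$. Let $P(\phi_1,\phi_2)$ be the $(1,2)$ entry of the block of the circuit on the pair $(\|z\|^2vv^T,B)$. A query to $B$ is constant, and a query to the first term is affine in $vv^T$. So $P$ is a trigonometric polynomial of degree at most $2q$ in each variable, and $|P|\le1$ everywhere. Applying Bernstein's inequality twice gives $|\partial_1\partial_2P|\le4q^2$.

Write $z/\|z\|=v(\theta_1,\theta_2)$ with $0<\theta_j<\pi/2$. The four instances correspond to the points $(s_1\theta_1,s_2\theta_2)$. By (6), the first two entries of $z/\|z\|$ have squares at most $2tM/L^2\le1/25$, whence $\theta_1\theta_2\le2.2\,tM/L^2$. From (8) and the correctness of the circuit,
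$$4\varepsilon\le\eta\,\Bigl|\sum_{s_1,s_2}s_1s_2\,P(s_1\theta_1,s_2\theta_2)\Bigr|\le16\,\eta q^2\theta_1\theta_2 .$$
Substituting $t=18\varepsilon\Delta$ and using $\eta\ge1$, we obtain
$$q\eta\ge\frac L{13\sqrt{M\Delta}}. \tag{9}$$

*(v) Choice of the parameters.* In case (a) take
$$L=\min\Bigl\{\frac\kappa3,\ \frac K{41t}\Bigr\},\qquad M=\frac{8L}K .$$
If $L\ge13K$, the conditions of step (ii) hold and (7) is at most $5+K/4+K/2\le K$. Then (9) gives $q\eta=\Omega(\sqrt{KL/\Delta})$. If $L<13K$, then $\sqrt{KL/\Delta}\le6K/\Delta$, and the same bound follows from (5).

In case (b) take $L=\min\{\kappa/3,\ K^2/(162t)\}$. If $L\ge100$, then (7) is at most $6+K/2\le K$, and (9) gives $q\eta=\Omega(\sqrt{L/\Delta})$. If $L<100$, this again follows from (5).

In both cases $q\eta=\Omega\bigl(\min\{\sqrt{\mu/\Delta},\,K/(\Delta\sqrt\varepsilon)\}\bigr)$. Together with (5), this proves the theorem. ∎

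We can now collect the bounds. Let $Q$ be the least number of queries that suffices, for every order of the matrices and every $r\in\mathcal R_d$ bounded by one on $\mathbb R$, to give a $(1,\varepsilon)$-block-encoding of $r(H)$ on all pairs of a given class.

**Theorem 5.2.** *Let $d\ge1$, $K\ge20$ and $0<\varepsilon\le1/36$. For the class of $(K,\kappa)$-pairs with $K\le\kappa\le\infty$, put $\mu=K\kappa$. For the class of semidefinite $(K,\kappa)$-pairs with $K^2\le\kappa\le\infty$, put $\mu=\kappa$. There are absolute constants $c,C>0$ such that*
$$c\min\Bigl\{\frac{dK}{\sqrt\varepsilon},\ dK+\sqrt{d\mu}\Bigr\}\ \le\ Q\ \le\ C\min\Bigl\{\frac{dK}{\sqrt\varepsilon},\ \bigl(dK+\sqrt{d\mu}\bigr)\log\frac1\varepsilon\Bigr\}.$$
*The lower bound also holds for spectral queries.*

*Proof.* The upper bound follows from (F1) and Theorems 3.3 and 4.2 with $m=2d$.

For the lower bound take $r(\lambda)=\bigl((1-i\lambda)/(1+i\lambda)\bigr)^d=e^{-2id\arctan\lambda}$, with $\lambda_1=1/2$ and $\Delta=1/(2d)$. Between $\lambda_1$ and $\lambda_2$ the phase changes by the mean of $1/(1+\lambda^2)$ over that interval, which lies in $[0.64,0.8]$. Hence $|r(\lambda_2)-r(\lambda_1)|\ge1/2$, and Theorem 5.1 applies. ∎

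### 5.1 Comparison with the standard access models

At $K=\kappa$, Theorem 5.1 gives $\Omega(\kappa/\Delta)$ with both norms at most $\kappa$. In the original units this is the count $\alpha/\Delta$ of [1, Corollary 6.4]. Splitting a matrix into two terms with cheap encodings therefore does not by itself recover the saving in degree, whatever algorithm is used. In the worst case a gain requires $K\ll\kappa$.

At $\kappa=\infty$ neither standard model gives a finite count. A block encoding presupposes a bound on the norm. Suppose instead that the queries are exponentials at finitely many prescribed times $t_k$. There are arbitrarily large $x$ for which all the numbers $e^{-it_kx}$ are as close to $1$ as we wish. The scalar pairs $A=B=0$ and $A=B=x$, both with $D=0$, then give almost the same circuit, while $V$ equals $1$ for the first and tends to $-1$ for the second.

## 6 A family beyond the tridiagonal case

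Consider $-\partial_x(p_1\partial_x)-\partial_y(p_2\partial_y)$ on the unit square with Dirichlet conditions. The coefficients $p_j(x,y)$ have Lipschitz constant $\ell$ and values in $[a_0,a_1]$, with $a_0>0$.

Let $h=1/(N+1)$ and $(\nabla w)_j=(w_j-w_{j-1})/h$ for $1\le j\le N+1$, where $w_0=w_{N+1}=0$. Let $\nabla_x$ and $\nabla_y$ apply $\nabla$ to the first and second index. The five-point discretization is $H=A+B$, with
$$A=\nabla_x^*\,p_1\nabla_x,\qquad B=\nabla_y^*\,p_2\nabla_y,$$
the coefficients being sampled at the midpoints of the edges. Each term is a direct sum of tridiagonal Sturm–Liouville matrices, as in [1]. In general the two do not commute.

**Proposition 6.1.** *Let $\omega=2\ell^2(1+a_1^2/a_0^2)/a_0$. For every $N$, $\sigma\in\mathbb R$ and $\gamma>0$,*
$$\|(A-B)(H-\sigma I+i\gamma I)^{-1}\|\le1+\frac{\omega+|\sigma|}\gamma .$$

*Proof.* We follow the classical acute-angle argument of elliptic regularity, due to Ladyzhenskaya and Sobolevskii. Operators acting on different indices commute, so
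$$\langle Au,Bu\rangle=\bigl\langle\nabla_y(p_1\nabla_xu),\ \nabla_x(p_2\nabla_yu)\bigr\rangle .$$
Put $w=\nabla_x\nabla_yu$ and $g^2=\|\nabla_xu\|^2+\|\nabla_yu\|^2\le\langle u,Hu\rangle/a_0$. By the product rule for differences, the two arguments on the right are $\tilde p_1w+r_1$ and $\tilde p_2w+r_2$. Here $\tilde p_j$ is diagonal with entries in $[a_0,a_1]$, and $\|r_j\|\le\ell g$. Therefore
$$\operatorname{Re}\langle Au,Bu\rangle\ge a_0^2\|w\|^2-2a_1\ell g\|w\|-\ell^2g^2\ge-\frac\omega2\langle u,Hu\rangle .$$
It follows that $\|(A-B)u\|^2=\|Hu\|^2-4\operatorname{Re}\langle Au,Bu\rangle\le\|(H+\omega I)u\|^2$. Finally, $|\lambda+\omega|/|\lambda-\sigma+i\gamma|\le1+(\omega+|\sigma|)/\gamma$ for real $\lambda$. ∎

Take $\sigma_A=\sigma_B=\sigma/2$, with $\sigma$ and $\gamma$ independent of $N$. The matrix $H-\sigma I$ may be indefinite. Then $K=O(1)$ and $\kappa=\Theta(N^2)$. A bounded function of degree $d$ in the Cayley class is encoded with
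$$O\Bigl(\min\Bigl\{\frac d{\sqrt\varepsilon},\ (d+N\sqrt d)\log\frac1\varepsilon\Bigr\}\Bigr)$$
queries, each a one-dimensional Cayley encoding controlled by the other coordinate. The generic construction of [1] uses $\widetilde O(dN^2)$ queries to a block encoding.

The cost in gates depends on how the one-dimensional encodings are realized at the required widths. Methods that use further structure of the operator, such as multilevel preconditioning [16], are outside our query model, and we make no claim against them.

## 7 Conclusions and open problems

We have shown that the cost of adding two Cayley encodings is governed by the size of the terms relative to their sum. Without a bound on the norms it is $\Theta(dK/\sqrt\varepsilon)$ for $K\ge20$ and $\varepsilon\le1/36$, and arbitrary functions of the two terms do not lower it. With one bounded term the dependence on the accuracy becomes logarithmic, at a price that is optimal up to that logarithm.

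Two questions remain. The first is the factor $\log(1/\varepsilon)$ that separates our bounds at high accuracy. The second concerns smoother pairs. The hard instances of Theorem 5.1 couple eigenvectors at very different scales, and bounds on $\|(I+iH)^jDR^{j+1}\|$ for $j\ge1$ would weaken this coupling. We do not know the optimal exponent of $1/\varepsilon$ under such hypotheses.
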